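# A SHORT PROOF OF THE KL–χ² SPECTRUM OF TWO-TEMPERATURE REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Regression versions of policy mirror descent fit log-probability ratios to rewards minus a baseline. A recent theorem shows that a soft baseline computed above the update temperature adds a χ² penalty to the KL-regularized update. The penalty's coefficient grows continuously and strictly with the baseline temperature. The existing proof nests two root-finding problems, differentiates their solution implicitly, and verifies the optimality of the resulting policy separately for two objectives. We prove the full theorem with one substitution and one completed square. The substitution places the coefficient and the baseline on an explicit curve along which both are monotone. The completed square shows that regression and the mixed objective are dual problems, which settles optimality and uniqueness together. We also obtain the accompanying variance bound on the coefficient from a single covariance inequality.

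## 1 INTRODUCTION

A KL-regularized step of policy mirror descent reweights the rollout policy by an exponential of the reward. Several methods for training language models approximate this step by least squares on log-probability ratios, with a substitute for the exact normalizer. A\*PO uses a soft value at a second temperature (Brantley et al., 2025), and Kimi K1.5 uses the average reward (Kimi Team, 2025). The fitted policy must still sum to one, so changing the baseline changes the optimum.

Anonymous (2026, Proposition 1) describe this change for every baseline temperature at or above the update temperature. The regression optimum also maximizes reward under a mixed KL–χ² penalty, and the induced χ² coefficients fill an interval whose upper end belongs to the mean baseline. This is the main theorem of their paper. It extends the mean-baseline result of Xu et al. (2026).

We give a simpler proof under the same assumptions. Earlier arguments fix the baseline and search for a coefficient that normalizes the policy. The dependence of that root on the baseline then needs its own analysis. We construct the regression residual first and read off both the coefficient and the baseline from averages of it. Normalization holds by construction, and both averages inherit continuity and monotonicity from the scalar map $z\mapsto ze^{z/\beta}$.

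For optimality, we compare the regression loss of one policy with the mixed objective of another. After an affine rescaling of the latter, their difference is a mean square plus a KL term. Both terms vanish at the constructed policy. The proof never differentiates an objective or a solution, and it uses no lemma from the papers above.

## 2 Background and related work

We recall what is known about the regression optimum and then identify the earlier ideas that enter our proof.

### 2.1 Population optima of regression updates

**The mean baseline.** Xu et al. (2026, Theorem 3.1) express the minimizer of mean-centered regression through the Lambert $W$ function and a normalizing multiplier. Their Proposition 3.2 matches its optimality conditions with those of a mixed KL–χ² problem. That regularizer had been used for preference optimization by Huang et al. (2025).

**General centering.** Sakhi et al. (2026) derive the Lambert form of interior stationary points for a general advantage function. They determine the sign of the multiplier from the centering of the advantage. In both works, the multiplier is defined by setting a total mass equal to one.

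**The full temperature range.** The only proof of the full theorem that we know is in Anonymous (2026, Appendix A.1). It solves a scalar equation for each response, coefficient and baseline, and then solves the mass equation for the coefficient. The implicit function theorem controls how this solution moves. Regression optimality comes from expanding the loss, and optimality for the mixed objective comes from strict concavity and first-order conditions.

### 2.2 Earlier ideas and scope of this note

**Scalar parametrizations.** The Lambert function is a standard tool for entropy plus a quadratic (see Bauschke and Lindstrom, 2018). At the mean baseline, our formula for the policy is that of Xu et al. (2026). Our change is to absorb the baseline into the multiplier and treat the product as a free parameter. Dubiner and Singer (2011) use a scalar reparametrization in a similar spirit to follow the solution path of a different entropy problem.

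**Squared residuals and χ² penalties.** Duality between squared residuals and χ² regularization is familiar in reinforcement learning (Belousov and Peters, 2017; Nachum et al., 2019). Dai et al. (2018) dualize a squared residual that contains a log-policy term. Our gap identity combines this device with the classical Gibbs variational identity. When its second policy is fixed at the optimum, it becomes the loss expansion of Anonymous (2026), who credit the mean-baseline case to Xu et al. (2026, Lemma D.1). Leaving that policy free lets the same calculation cover the mixed objective.

The two propositions below are due to Anonymous (2026), and our contribution is their proofs. We do not revisit that paper's binary-reward expansion or its experiments.

## 3 THE COEFFICIENT SPECTRUM

Let $\mu$ be a full-support policy on a finite set of responses, and let $r$ be a nonconstant reward with values in $[0,1]$. A policy is a probability distribution $\pi=\mu w$ on this set, and $\mathbb E$ denotes expectation under $\mu$. Thus $\mathrm{KL}(\pi\|\mu)=\mathbb E[w\log w]$ and $\chi^2(\pi\|\mu)=\mathbb E[w^2]-1$, with $0\log 0=0$.

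Fix an update temperature $\beta>0$. For a baseline temperature $b\in[\beta,\infty]$, the baseline is

$$V_b=b\log\mathbb E\,e^{r/b}\quad(b<\infty),\qquad V_\infty=m:=\mathbb E\,r.$$

For a real baseline $V$ and a coefficient $\xi\ge0$, the regression loss and the mixed objective are

$$L^V(\pi)=\tfrac12\mathbb E\big[(r-V-\beta\log w)^2\big],\qquad J_{\beta,\xi}(\pi)=\mathbb E_\pi r-\beta\,\mathrm{KL}(\pi\|\mu)-\tfrac\xi2\chi^2(\pi\|\mu).$$

The loss is infinite if $w$ vanishes anywhere. We write $L_b=L^{V_b}$. A pair $(\xi,w)$ with $\xi\ge0$ and $w>0$ is a *solution at baseline $V$* if

$$\beta\log w+\xi w=r-V,\qquad \mathbb E\,w=1.\tag{1}$$

**Proposition 1** (Coefficient spectrum; Anonymous, 2026). *Let $b\in[\beta,\infty]$.*

*(i) Exactly one solution $(\xi_b,w_b)$ exists at baseline $V_b$.*

*(ii) Among all policies, $\pi_b=\mu w_b$ is the only minimizer of $L_b$ and the only maximizer of $J_{\beta,\xi_b}$.*

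*(iii) The coefficient $\xi_b$ is continuous and strictly increasing on $[\beta,\infty]$, with $\xi_\beta=0$. In particular, $\xi_\infty>0$ and the set of coefficients is exactly $[0,\xi_\infty]$.*

The second result bounds the length of this interval.

**Proposition 2** (Ceiling on the coefficient; Anonymous, 2026). *With $\sigma^2=\mathrm{Var}_\mu(r)$ and $D_b=V_b-m$,*

$$\xi_b\le\min\left\{V_\beta-V_b,\ \frac{\sqrt{D_b^2+\sigma^2}-D_b}{2}\right\}\le\frac\sigma2\le\frac14.$$

*The value $1/4$ is never attained, and no smaller constant bounds $\xi_b$ for all $\beta,b,\mu,r$.*

Appendix A proves both propositions.

### 3.1 The Substitution and the Gap Identity

By Equation (1), the regression residual of a solution is $z=\xi w$. Exponentiating (1) and multiplying by $\xi$ gives

$$z\,e^{z/\beta}=t\,e^{r/\beta},\qquad t=\xi e^{-V/\beta}.$$

The coefficient and the baseline now appear only through $t$. We therefore choose $t$ first, find $z$, and recover $\xi=\mathbb E z$ and $V=\beta\log\mathbb E\,e^{(r-z)/\beta}$. As $t$ increases, so does every coordinate of $z$. The coefficient then rises and the baseline falls.

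The other ingredient links the two objectives. For any real $V$, any $\xi\ge0$, and any policies $\pi=\mu w$ and $\nu=\mu u$ with $w>0$,

$$L^V(\pi)-\xi\big(J_{\beta,\xi}(\nu)-V-\tfrac\xi2\big)=\tfrac12\mathbb E\big[(r-V-\beta\log w-\xi u)^2\big]+\beta\xi\,\mathrm{KL}(\nu\|\pi).\tag{2}$$

The right side is nonnegative, and it is zero when $\nu=\pi$ and (1) holds. Table 1 lists the steps that these two observations replace.

| Claim | Anonymous (2026) | This note |
|---|---|---|
| Existence | Two-parameter family of roots, then a root of the mass equation | Explicit curve |
| Strict monotonicity | Implicit differentiation | Same curve |
| Continuity | Implicit function theorem, extended to the endpoints | Same curve |
| Minimum of $L_b$ | Expansion of the loss | Identity (2) |
| Maximum of $J_{\beta,\xi_b}$ | Strict concavity and first-order conditions | Same identity (its Gibbs step when $\xi_b=0$) |
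| Uniqueness of the pair | Strict monotonicity of the mass | Same identity |

Table 1. The two proofs of Proposition 1. Both also use the elementary fact that $V_b$ decreases to $m$.

### 3.2 Consequences of the Proof

**Remark 1** (Duality). Equation (2) and Proposition 1(i) give

$$\min_\pi L_b(\pi)=\max_{\xi\ge0,\ \nu}\ \xi\big(J_{\beta,\xi}(\nu)-V_b-\tfrac\xi2\big),$$

with the maximum attained at $(\xi_b,\pi_b)$. The induced coefficient and the optimizer of the mixed objective thus jointly solve the dual of regression.

**Remark 2** (The policy determines the coefficient). Anonymous (2026) also observe that $\pi_b$ is optimal for only one coefficient. This follows from our curve as well. By Steps 1 and 3 of Appendix A.1, every $\xi\ge0$ belongs to a solution $(\xi,w)$ at some baseline $V$, and $\mu w$ is the only maximizer of $J_{\beta,\xi}$. If $w=w_b$, subtracting the two instances of (1), as in their argument, gives $(\xi-\xi_b)w_b=V_b-V$. Since $r$ is nonconstant, so is $w_b$, and hence $\xi=\xi_b$.

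## 4 Conclusion and Future Work

The spectrum theorem follows from a monotone curve of residuals and an identity for a duality gap. The identity holds for arbitrary pairs of policies, including policies that have only been partly fitted. It may therefore help in comparing regression with explicit χ² regularization over restricted policy classes, a question we leave open.

## AI USE STATEMENT

An AI system wrote this note and its proofs. They have not been checked in a proof assistant.

## REPRODUCIBILITY STATEMENT

All assumptions appear at the start of Section 3. No claim depends on numerical computation.

## REFERENCES

Anonymous. A unified KL–χ² geometry of approximate policy mirror descent. Submission to ICLR 2027, 2026.

Heinz H. Bauschke and Scott B. Lindstrom. Proximal averages for minimization of entropy functionals. *arXiv preprint arXiv:1807.08878*, 2018.

Boris Belousov and Jan Peters. f-Divergence constrained policy improvement. *arXiv preprint arXiv:1801.00056*, 2017.

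Kianté Brantley, Mingyu Chen, Zhaolin Gao, Jason D. Lee, Wen Sun, Wenhao Zhan, and Xuezhou Zhang. Accelerating RL for LLM reasoning with optimal advantage regression. *arXiv preprint arXiv:2505.20686*, 2025.

Bo Dai, Albert Shaw, Lihong Li, Lin Xiao, Niao He, Zhen Liu, Jianshu Chen, and Le Song. SBEED: Convergent reinforcement learning with nonlinear function approximation. In *International Conference on Machine Learning*, 2018.

Moshe Dubiner and Yoram Singer. Entire relaxation path for maximum entropy problems. In *Conference on Empirical Methods in Natural Language Processing*, pp. 941–948, 2011.

Audrey Huang, Wenhao Zhan, Tengyang Xie, Jason D. Lee, Wen Sun, Akshay Krishnamurthy, and Dylan J. Foster. Correcting the mythos of KL-regularization: Direct alignment without overoptimization via chi-squared preference optimization. In *International Conference on Learning Representations*, 2025.

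Kimi Team. Kimi k1.5: Scaling reinforcement learning with LLMs. *arXiv preprint arXiv:2501.12599*, 2025.

Ofir Nachum, Bo Dai, Ilya Kostrikov, Yinlam Chow, Lihong Li, and Dale Schuurmans. AlgaeDICE: Policy gradient from arbitrary experience. *arXiv preprint arXiv:1912.02074*, 2019.

Otmane Sakhi, Aleksei Arzhantsev, Imad Aouali, and Flavian Vasile. Off-policy learning to reason works because it is more pessimistic than you think. *arXiv preprint arXiv:2605.28150*, 2026.

Zhenghao Xu, Qin Lu, Changlong Yu, and Tuo Zhao. Approximation of log-partition function in policy mirror descent induces implicit regularization for LLM post-training. *arXiv preprint arXiv:2602.05933*, 2026.

## A PROOFS FOR THE COEFFICIENT SPECTRUM

We use Jensen's inequality, its consequence that the KL divergence between distinct policies is positive, and the fact that a continuous strictly monotone function on an interval has a continuous inverse.

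### A.1 COEFFICIENT SPECTRUM

*Proof of Proposition 1.*

**Step 1: a curve of solutions.** The map $z\mapsto ze^{z/\beta}$ is a continuous increasing bijection of $[0,\infty)$. For $t\ge0$, define $z_t(y)\ge0$ by $z_te^{z_t/\beta}=te^{r/\beta}$. Each $z_t(y)$ increases continuously and strictly from $0$ to $\infty$ with $t$. Put

$$\bar\xi(t)=\mathbb E\,z_t,\qquad v(t)=\beta\log\mathbb E\,e^{(r-z_t)/\beta},\qquad \bar w_t=e^{(r-z_t-v(t))/\beta}.$$

The expectations are finite sums. So $\bar\xi$ increases from $0$ to $\infty$ and $v$ decreases from $V_\beta$ to $-\infty$, both continuously and strictly. The function $\bar w_t$ has mean one, and $z_t=te^{(r-z_t)/\beta}$ is a constant multiple of it, so $z_t=\bar\xi(t)\bar w_t$. Taking the logarithm of $\bar w_t$ now shows that $(\bar\xi(t),\bar w_t)$ is a solution at baseline $v(t)$.

The baseline $V_b$ is continuous and strictly decreasing on $[\beta,\infty]$. Indeed, for $b<c<\infty$, strict Jensen gives $(\mathbb E\,e^{r/c})^{c/b}<\mathbb E\,e^{r/b}$, that is, $V_c<V_b$. Also $V_b=b\log(1+m/b+O(b^{-2}))\to m$ as $b\to\infty$.

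Hence $t_b=v^{-1}(V_b)$ is finite, continuous and strictly increasing on $[\beta,\infty]$, with $t_\beta=0$. The pair $(\xi_b,w_b)=(\bar\xi(t_b),\bar w_{t_b})$ gives the existence in (i) and has all the properties in (iii).

**Step 2: the gap identity.** Let $\pi=\mu w$ and $\nu=\mu u$ be policies with $w>0$, and write $\rho=r-V-\beta\log w$. Since $\mathbb E_\nu\log w=\mathrm{KL}(\nu\|\mu)-\mathrm{KL}(\nu\|\pi)$,

$$\mathbb E_\nu\rho=J_{\beta,0}(\nu)-V+\beta\,\mathrm{KL}(\nu\|\pi).\tag{3}$$

Substituting (3) into the expansion

$$\tfrac12\mathbb E\big[(\rho-\xi u)^2\big]=L^V(\pi)-\xi\,\mathbb E_\nu\rho+\tfrac{\xi^2}{2}\big(1+\chi^2(\nu\|\mu)\big)$$

gives (2).

**Step 3: optimality and uniqueness.** Let $(\xi,w^*)$ be any solution at a baseline $V$, and put $\pi^*=\mu w^*$. The right side of (2) is nonnegative and vanishes at $\pi=\nu=\pi^*$. If exactly one of $\pi,\nu$ differs from $\pi^*$, its mean square is positive by (1).

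Varying $\pi$ therefore shows that $\pi^*$ is the only minimizer of $L^V$. When $\xi>0$, varying $\nu$ shows that $\pi^*$ is the only maximizer of $J_{\beta,\xi}$. When $\xi=0$, the same conclusion follows from (3) at $\pi=\pi^*$, which reads $J_{\beta,0}(\nu)=V-\beta\,\mathrm{KL}(\nu\|\pi^*)$.

Finally, $V$ determines $w^*$ through the unique minimizer of $L^V$, and then (1) determines $\xi$. Taking $V=V_b$ completes (i) and (ii). □

### A.2 CEILING ON THE COEFFICIENT

*Proof of Proposition 2.* Abbreviate $\xi=\xi_b$, $w=w_b$, $D=D_b\ge0$ and $K=\mathrm{KL}(\pi_b\|\mu)$. Since $r$ is nonconstant, (1) shows that $w$ is nonconstant, so $K>0$.

Exponentiate (1), average, and apply Jensen's inequality under $\pi_b$:

$$e^{(V_\beta-V_b)/\beta}=\mathbb E_{\pi_b}e^{\xi w/\beta}\ge e^{\xi\,\mathbb E[w^2]/\beta}\ge e^{\xi/\beta}.$$

Thus $\xi\le V_\beta-V_b$.

Next put $A=\beta\log w$ and $Z=\xi w$, so that $A+Z=r-V_b$. Then $\mathbb EZ=\xi$, $\mathbb EA=-D-\xi$ and $\mathbb E[AZ]=\beta\xi K$. Because $\mathrm{Var}(A-Z)\ge0$,

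$$\sigma^2=\mathrm{Var}(A+Z)\ge4\,\mathrm{Cov}(A,Z)=4\xi(\xi+D+\beta K).\tag{4}$$

It follows that $2\xi+D\le\sqrt{D^2+\sigma^2}\le D+\sigma$. Together with $\sigma^2\le\mathbb E[(r-\frac12)^2]\le\frac14$, this proves the stated bounds. If $\xi>0$, then (4) and $K>0$ give $4\xi^2<\sigma^2$. Hence $\xi<1/4$ in every case.

For sharpness, take $b=\infty$ and two equally likely responses with rewards $0$ and $1$. The rewarded response has ratio below $2$, so (1) gives $\frac12<\beta\log2+2\xi_\infty$. Therefore $\xi_\infty>\frac14-\frac\beta2\log2$, and this lower bound tends to $1/4$ as $\beta\downarrow0$. □
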